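\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\RLT}{RLT}
\DeclareMathOperator{\Vis}{Vis}
\DeclareMathOperator{\Ver}{Ver}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\xb}{\bar{x}}
\newcommand{\bbox}{\beta_{\mathrm{box}}}
\newcommand{\brlt}{\beta_{\mathrm{rlt}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}{Example}

\title{\bf Visible points, extended formulations, and verification cuts}
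\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Serrano showed that, in order to separate a point from a nonconvex set, it is enough to relax the part of the set that is visible from the point. We study how much this can gain for one quadratic constraint over a polytope. The benchmark is an arbitrary convex relaxation that is fixed before the point is known.

For the rule that builds a McCormick underestimator on the bounding box of the visible points, we construct a constraint on $[0,1]^N$ such that every convex relaxation excluding the points cut off by the rule has semidefinite extension complexity $2^{\Omega(N)}$. This is optimal up to the constant in the exponent. A second rule applies first-level RLT to the visible points and solves a single linear program. For this rule we construct a constraint over a polytope with $O(N)$ facets that requires size $2^{\Omega(\sqrt N)}$ for linear relaxations and $2^{\Omega(N^{1/28})}$ for semidefinite ones. All bounds allow an inverse polynomial tolerance, and they are proved by reduction to known lower bounds on extension complexity and factorization ranks.

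We also identify the limit of the second rule. Each of its cuts, weakened by an arbitrarily small constant, is an RLT verification cut. Conversely, after a lifting with polynomially many variables, its cuts imply all RLT verification cuts with integer coefficients of a given bit length.

{\bf Keywords:} Visible points, Quadratic constraints, Extended formulations, Reformulation-linearization technique, Verification cuts.
\end{abstract}

\section{Introduction}

Let $C$ be a polytope, $g$ a quadratic function, and $S=\{x\in C: g(x)\le 0\}$. A global solver that meets a point $\xb\in C\setminus S$ looks for a cut in a convex relaxation of $S$. Typical relaxations come from McCormick's inequalities~\cite{McCormick} or from the reformulation-linearization technique (RLT)~\cite{SheraliAdams}. They do not depend on $\xb$. The point only decides which of their inequalities is used.

Serrano~\cite{Serrano} lets the relaxation itself depend on $\xb$. He proves that an inequality that cuts off $\xb$ and holds on the points of $S$ visible from $\xb$ holds on all of $S$. He also shows that these points are the solutions of $g=0$ in $C$ that lie in one explicit halfspace. The benefit is illustrated by examples. In \cite[Example 5]{Serrano}, one coefficient of a cut in three variables drops from $3$ to $2$. We are not aware of any asymptotic comparison with other relaxations, and we ask the following.

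\begin{question}\label{q:size}
How large must a relaxation of $S$ be if it is chosen in advance and has to exclude every point that is cut off with the help of visible points?
\end{question}

\begin{question}\label{q:limit}
Which inequalities can be obtained by applying RLT to visible points?
\end{question}

Since only one halfspace depends on $\xb$, one might expect a few more levels of a relaxation hierarchy to have the same effect. This turns out to be false. The mechanism can be seen in the plane.

\begin{example}\label{ex:plane}
Let $C=[-1,1]\times[0,1]$ and $g=-x_1(1+x_2)$, so that $S=\{x\in C:x_1\ge0\}$. McCormick's inequalities on $C$ give the cuts $x_1+x_2\ge0$ and $2x_1-x_2+1\ge0$. Neither cuts off $\xb=(-\varepsilon,\varepsilon)$ for $0<\varepsilon\le 1/3$. The points visible from $\xb$ satisfy $(1+\varepsilon)x_1\le\varepsilon(1+x_2)$, and hence $x_1\le2\varepsilon$. With this bound the first cut becomes $x_1+2\varepsilon x_2\ge0$, which $\xb$ violates. As $\xb$ tends to the origin, these cuts tend to $x_1\ge0$, the tangent inequality of $g$ at the origin.
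\end{example}

Our constructions place exponentially many prescribed inequalities as tangents of a single quadratic, each at its own vertex of the unit cube. Every one of them is then recovered as in the example.

The closest known phenomenon comes from integer programming. One round of Chv\'atal--Gomory cuts yields the matching polytope, which needs linear~\cite{Rothvoss} and semidefinite~\cite{OpenAI} formulations of exponential size. We show that restricting to visible points has a comparable effect on McCormick and RLT relaxations. The underlying lower bounds are due to Braun, Fiorini, Pokutta and Steurer~\cite{BFPS}, Lee, Prakash, de Wolf and Yuen~\cite{LPWY}, Kothari and Lin~\cite{KL}, and Pelleriti and Pokutta~\cite{PP}. The last two are recent preprints. Our part is to connect such bounds with visibility.

The answer to Question~\ref{q:limit} uses an idea that Dey and Pokutta~\cite{DP} introduced for integer programs: an inequality is \emph{verified} by adding its negation and showing that a relaxation becomes empty. Related gaps between refuting a system and deriving an inequality are studied in~\cite{Hrubes,FGGR}.

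\paragraph{Contributions}
We consider the \emph{box rule} of~\cite{Serrano}, which uses the exact bounding box of the visible points, and an \emph{RLT rule}, which solves one linear program of polynomial size.

For the box rule on $[0,1]^N$, the worst-case answer to Question~\ref{q:size} is $2^{\Theta(N)}$, measured in semidefinite size (Theorem~\ref{thm:box}). For the RLT rule on polytopes in $\R^N$ with $O(N)$ facets, the worst case is at least $2^{\Omega(\sqrt N)}$ in linear size and $2^{\Omega(N^{1/28})}$ in semidefinite size (Theorem~\ref{thm:rlt}). The instances have polynomially bounded integer coefficients, and the relaxation may ignore cuts whose violation is below an inverse polynomial threshold.

We then show that the closure of the RLT rule is never stronger than the RLT verification closure (Theorem~\ref{thm:ceiling}). This limit is attained after a lifting, up to a bound on the bit length of the coefficients (Theorem~\ref{thm:converse}).

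\paragraph{Definitions and notation}
A \emph{quadratic} is a polynomial of degree at most two, and $\|\cdot\|$ is the Euclidean norm. An affine function $\ell$ also stands for the inequality $\ell\ge0$.

For a nonempty polytope $P$, let $\RLT(P)$ be the cone of finite sums of products $cc'$, where $c$ and $c'$ are affine and nonnegative on $P$. By Farkas' lemma, it is generated by the pairwise products of the constant $1$ and the inequalities describing $P$. For a box $D$, the McCormick underestimator $g^{\mathrm{mc}}_D$ is obtained by replacing each term $q_{ij}x_ix_j$ of $g$ by its convex envelope over $D$. If $D\subseteq D'$, then $g^{\mathrm{mc}}_D\ge g^{\mathrm{mc}}_{D'}$ on $D$.

For a convex set $R$, $\xc(R)$ is the least number of inequalities of a polyhedron that has $R$ as an affine image. Likewise, $\sxc(R)$ is the least order of a linear matrix inequality whose solution set has $R$ as an affine image. Equations are not counted, both values may be infinite, and $\sxc\le\xc$. The nonnegative and positive semidefinite ranks of a matrix are denoted by $\rk_+$ and $\rk_{\mathrm{psd}}$.

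\section{Visible points and two separation rules}\label{sec:rules}

From now on, $C\subseteq[0,1]^N$ is a nonempty polytope, $g$ is a quadratic with Hessian $2Q$, and $S=\{x\in C:g(x)\le0\}$. For $\xb\in C\setminus S$, put
\[
h(x)=2g(\xb)+\nabla g(\xb)^\T(x-\xb),\qquad H(\xb)=\{x\in C:h(x)\ge0\}.
\]
Note that $\xb\in H(\xb)$. A point $x\in S$ is \emph{visible} from $\xb$ if it is the only point of $S$ on the segment between $x$ and $\xb$.

\begin{theorem}[{\cite[Theorem 25 and Proposition 8]{Serrano}}]\label{thm:serrano}
The points of $S$ visible from $\xb$ form the set $V_S(\xb)=\{x\in H(\xb):g(x)=0\}$. An affine function that is negative at $\xb$ and nonnegative on $V_S(\xb)$ is nonnegative on $S$.
\end{theorem}

Thus, every affine underestimator of $g$ on $V_S(\xb)$ that is positive at $\xb$ gives a valid cut. The two rules differ in how they find it.

\begin{definition}
Let $\xb\in C\setminus S$, and let $D$ be the smallest box containing $V_S(\xb)$ and $\xb$. The values of the \emph{box rule} and the \emph{RLT rule} at $\xb$ are
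\[
\bbox(\xb)=g^{\mathrm{mc}}_D(\xb),\qquad
\brlt(\xb)=\max\{-\ell(\xb):\ell\text{ affine},\ g+\ell\in\RLT(H(\xb))\}.
\]
An affine $\ell$ with $g+\ell\in\RLT(H(\xb))$ and $\ell(\xb)<0$ is a \emph{visible RLT cut} at $\xb$.
\end{definition}

If the value of a rule is positive, then it is the violation of a valid cut at $\xb$. For the box rule, this is a gradient cut of $g^{\mathrm{mc}}_D$, as in \cite[Corollary 22 and Example 5]{Serrano}. The value $\brlt(\xb)$ is the optimum of a linear program of size polynomial in the description of $C$.

\begin{definition}
A convex set $R\subseteq\R^N$ \emph{matches} a rule $\beta$ \emph{with tolerance} $\tau>0$ if $S\subseteq R$ and $R$ contains no $\xb\in C\setminus S$ with $\beta(\xb)\ge\tau$.
\end{definition}

The set $R$ may depend on $C$ and $g$ in any way. If we replace $D$ by the unit cube and $H(\xb)$ by $C$, then the two rules are matched with every tolerance by the usual McCormick and RLT relaxations. These have polynomial semidefinite and linear size, respectively. Our lower bounds are therefore caused by the restriction to visible points.

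\section{Turning certificates into cuts}\label{sec:tools}

We first give a condition under which the rules recover a tangent inequality. We then construct quadratics with many prescribed tangents of this kind.

\subsection{Cuts near a vertex}

\begin{definition}
Let $v\in C\cap\{0,1\}^N$ satisfy $g(v)=0$. Its \emph{tangent} is $L(x)=-\nabla g(v)^\T(x-v)$. We call $v$ \emph{isolating} if
\begin{equation}\label{eq:isolating}
g=\|x-v\|^2+\sigma-L(1+\mu)+\nu L^2,
\end{equation}
where $\sigma$ is a quadratic, $\mu$ is affine with $\mu(v)=0$, both are nonnegative on $C$, and $\nu\ge0$ is a constant. If moreover $\sigma\in\RLT(C)$, then $v$ is \emph{RLT-isolating}. A \emph{weight} of $v$ is a number $\Gamma\ge1$ that is an upper bound on $\sum_{i,j}|Q_{ij}|$, $\nu$, $\max_C\mu$ and $\max_C|L|$.
\end{definition}

The name reflects that $v$ is the only point of $S$ with $L\le0$.

\begin{lemma}\label{lem:local}
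Let $v$ be isolating with weight $\Gamma$, and let $p\in C$ satisfy $L(p)\le-\theta$, where $0<\theta\le1$. Put
\[
\varepsilon=\frac{\theta^2}{64\,\Gamma^5},\qquad \xb=v+\varepsilon(p-v).
\]
Then $\xb\in C\setminus S$ and $\bbox(\xb)\ge\varepsilon\theta/2$. If $v$ is RLT-isolating, then also $\brlt(\xb)\ge\varepsilon\theta/2$.
\end{lemma}

\begin{proof}
We have $g(x)=-L(x)+(x-v)^\T Q(x-v)$, and all entries of $\xb-v$ have absolute value at most $\varepsilon$. Hence $g(\xb)\ge\varepsilon\theta-\Gamma\varepsilon^2>0$, and
\[
h(x)=-L(x)-L(\xb)+2(\xb-v)^\T Q(x-v).
\]
Since $|L(\xb)|=\varepsilon|L(p)|\le\Gamma\varepsilon$, it follows that
\[
L\le\eta:=3\Gamma\varepsilon\le1\quad\text{on }H(\xb).
\]
Define the affine function $\ell=L+\eta(\mu-2\nu L+\nu\eta)$. Then \eqref{eq:isolating} can be rewritten as
\begin{equation}\label{eq:shifted}
g+\ell=\|x-v\|^2+\sigma+(\eta-L)\mu+\nu(\eta-L)^2.
\end{equation}

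We start with the RLT rule. Each $(x_i-v_i)^2$ equals $x_i^2$ or $(1-x_i)^2$. So, if $\sigma\in\RLT(C)$, the right-hand side of \eqref{eq:shifted} belongs to $\RLT(H(\xb))$. Using $\mu(\xb)=\varepsilon\mu(p)$, we obtain
\[
\brlt(\xb)\ge-\ell(\xb)\ge\varepsilon\theta-\eta(\Gamma\varepsilon+2\Gamma^2\varepsilon+3\Gamma^2\varepsilon)
\ge\varepsilon\theta-18\Gamma^3\varepsilon^2\ge\varepsilon\theta/2.
\]

For the box rule, let $\omega=\theta/(2\Gamma)$ and $x\in V_S(\xb)$. Then $g(x)=0$, and the last three terms of \eqref{eq:shifted} are nonnegative at $x$. Therefore
\begin{equation}\label{eq:radius}
\|x-v\|^2\le\ell(x)\le\eta(1+\Gamma+2\Gamma^2+\Gamma)\le15\Gamma^3\varepsilon\le\omega^2.
\end{equation}
As $\varepsilon\le\omega$, the box $D'=\{x\in[0,1]^N:|x_i-v_i|\le\omega\text{ for all }i\}$ contains both $V_S(\xb)$ and $\xb$.

On $D'$, the functions $w_i=|x_i-v_i|$ are affine and take values in $[0,\omega]$. We have $g=-L+\sum_{i\le j}c_{ij}w_iw_j$ with $\sum_{i\le j}|c_{ij}|\le\Gamma$. Each term $c_{ij}w_iw_j$ differs from the corresponding term of $g$ by an affine function, so $g^{\mathrm{mc}}_{D'}$ equals $-L$ plus the sum of the convex envelopes of these terms. The affine function $-|c_{ij}|\omega w_i$ underestimates $c_{ij}w_iw_j$ on $D'$, and $w_i(\xb)\le\varepsilon$. Thus,
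\[
\bbox(\xb)\ge g^{\mathrm{mc}}_{D'}(\xb)\ge-L(\xb)-\Gamma\omega\varepsilon\ge\varepsilon\theta/2.\qedhere
\]
\end{proof}

By convexity, this local statement restricts a matching set on all of $C$.

\begin{corollary}\label{cor:global}
Let $v$ be isolating with weight $\Gamma$, let $0<\theta\le1$, and let $0<\tau\le\theta^3/(128\,\Gamma^5)$. If $R$ matches the box rule with tolerance $\tau$, then $L>-\theta$ on $R\cap C$. If $v$ is RLT-isolating, the same holds for the RLT rule.
\end{corollary}

\begin{proof}
Suppose that $p\in R\cap C$ has $L(p)\le-\theta$. Since $v\in S\subseteq R$, the point $\xb$ of Lemma~\ref{lem:local} lies in $R$. But the value of the rule at $\xb$ is at least $\tau$.
\end{proof}

\begin{remark}\label{rem:relaxed}
Computing the exact box is a nonconvex problem. One can instead replace $V_S(\xb)$ by the following convex set. Linearize $x_ix_j$ as $X_{ij}$, and impose $g=0$, the nonnegativity of all elements of $\RLT(H(\xb))$, and $X_{ii}\ge x_i^2$. The resulting box is given by $2N$ second-order cone programs. If $v$ is RLT-isolating, then Lemma~\ref{lem:local} and Corollary~\ref{cor:global} hold for this \emph{relaxed box rule} too. Indeed, every feasible $x$ lies in $H(\xb)$, and linearizing \eqref{eq:shifted} gives $\ell(x)\ge\sum_i(X_{ii}-2v_ix_i+v_i^2)\ge\|x-v\|^2$. Hence \eqref{eq:radius} is unchanged.
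\end{remark}

\subsection{A lifting with prescribed tangents}\label{sec:lifting}

Let $C_0\subseteq[0,1]^k$ be a nonempty polytope and $g_0$ a quadratic in the variables $u\in\R^k$.

\begin{definition}\label{def:certificate}
A \emph{certificate} with \emph{margin} $\gamma>0$ for an affine function $\ell$ is an identity
\begin{equation}\label{eq:certificate}
g_0=\gamma+\sigma_0-\ell\mu_0+\nu_0\ell^2,
\end{equation}
where $\sigma_0$ is a quadratic, $\mu_0$ is affine, both are nonnegative on $C_0$, and $\nu_0\ge0$ is a constant. It is an \emph{RLT certificate} if $\sigma_0\in\RLT(C_0)$.
\end{definition}

A certificate shows that $g_0>0$ at all points of $C_0$ with $\ell\le0$.

Let $\lambda_1,\dots,\lambda_M$, $M\ge1$, be affine functions with $|\lambda_j|\le B$ on $C_0$. For $a\in\{0,1\}^M$, write $\ell_a=\sum_ja_j\lambda_j$. We homogenize an affine function $c$ as $\hat c(u,s)=s\,c(u/s)$, and a quadratic $q$ as $\tilde q(u,s)=s^2q(u/s)$. For $K>0$ and $\kappa=B+2$, the \emph{lifted instance} has the variables $x=(u,s,y)\in\R^{k+1+M}$ and is given by
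\begin{equation}\label{eq:lift}
\begin{aligned}
C&=\{(u,s,y):s\ge0,\ u\in sC_0,\ 0\le y_j\le1-s\text{ for all }j\},\\
g&=K\tilde g_0-\sum_jy_j\hat\lambda_j-\kappa\sum_jy_j(1-s-y_j).
\end{aligned}
\end{equation}
The polytope $C$ lies in the unit cube. It is described by the homogenized inequalities of $C_0$ and $2M+1$ further inequalities. Its face $F=\{x\in C:s=1\}$ equals $C_0\times\{1\}\times\{0\}$, and we identify $F$ with $C_0$. On $F$ we have $g=Kg_0$. Homogenization sends functions that are nonnegative on $C_0$ to functions that are nonnegative on $C$, and $q\mapsto\tilde q$ sends $\RLT(C_0)$ into $\RLT(C)$.

\begin{proposition}\label{prop:lift}
Suppose that $\ell_a$ has a certificate \eqref{eq:certificate} with $K\gamma\ge k+1+M+MB$. Then $v=(0,0,a)$ is isolating for the lifted instance, and its tangent $L$ equals $\ell_a$ on $F$. If the certificate is an RLT certificate, then $v$ is RLT-isolating. Moreover, $|L|\le M(B+\kappa)$ on $C$, and if $\nu_0=0$, one can take $\mu=K\hat\mu_0$ and $\nu=0$.
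\end{proposition}

\begin{proof}
Let $e_j=y_j$ if $a_j=0$ and $e_j=1-s-y_j$ if $a_j=1$. Put $e=\sum_je_j$ and $\delta_j=1-2a_j$. Each $e_j$ takes values in $[0,1]$ on $C$ and vanishes both at $v$ and on $F$. Substituting
\[
y_j=a_j(1-s)+\delta_je_j,\qquad y_j(1-s-y_j)=e_j(1-s-e_j)
\]
into \eqref{eq:lift} gives
\[
g=-(\hat\ell_a+\kappa e)+K\tilde g_0+s\hat\ell_a+\sum_je_j(\kappa s-\delta_j\hat\lambda_j+\kappa e_j).
\]
The functions $u_i$, $s$ and $e_j$ are linear forms in $x-v$. Hence $g(v)=0$ and $L=\hat\ell_a+\kappa e$. This proves the claims about $L$.

Next, we have
\[
\|x-v\|^2=\|u\|^2+(1+|a|)s^2+\sum_j(e_j^2+2a_jse_j),
\]
where $|a|=\sum_ja_j$. Therefore $g=\|x-v\|^2-L+\pi+K(\tilde g_0-\gamma s^2)$ with
\begin{align*}
\pi={}&\sum_i(s-u_i)(s+u_i)+s\bigl((K\gamma-k-1-|a|)s+\hat\ell_a\bigr)\\
&+\sum_je_j\bigl((\kappa-2a_j)s-\delta_j\hat\lambda_j+(\kappa-1)e_j\bigr).
\end{align*}
All factors here are nonnegative on $C$, because $0\le u_i\le s$, $|\hat\lambda_j|\le Bs$ and $|\hat\ell_a|\le MBs$. Thus $\pi\in\RLT(C)$.

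Finally, homogenize \eqref{eq:certificate} and substitute $\hat\ell_a=L-\kappa e$ to get
\[
\tilde g_0-\gamma s^2=(\tilde\sigma_0+\kappa e\hat\mu_0+\nu_0\kappa^2e^2)-L(\hat\mu_0+2\nu_0\kappa e)+\nu_0L^2.
\]
This yields \eqref{eq:isolating} with
\[
\sigma=\pi+K(\tilde\sigma_0+\kappa e\hat\mu_0+\nu_0\kappa^2e^2),\qquad
\mu=K(\hat\mu_0+2\nu_0\kappa e),\qquad\nu=K\nu_0.
\]
Both $\sigma$ and $\mu$ are nonnegative on $C$, and $\mu(v)=0$. If $\sigma_0\in\RLT(C_0)$, then $\sigma\in\RLT(C)$.
\end{proof}

The instance \eqref{eq:lift} does not depend on $a$ or on the certificate. One quadratic therefore serves up to $2^M$ inequalities.

\section{The size of matching relaxations}\label{sec:bounds}

\subsection{Preliminaries}

We use the factorization theorem \cite{Yannakakis,GPT} in the following form; see also \cite[Theorem 2.4]{PP}. If finitely many affine functions $f_i$ are nonnegative on a convex set $P$ and $p_1,p_2,\dots$ are finitely many points of $P$, then the matrix $A=(f_i(p_j))$ satisfies
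\begin{equation}\label{eq:factorization}
\rk_+A\le\xc(P)+1,\qquad\rk_{\mathrm{psd}}A\le\sxc(P)+1.
\end{equation}

For a graph on $[n]=\{1,\dots,n\}$ and $U\subseteq[n]$, let $\alpha(U)$ be the largest size of a stable set contained in $U$. Write $u(U)=\sum_{i\in U}u_i$.

\begin{theorem}[{\cite[Main Theorem 4, with factor 3]{PP}}]\label{thm:pp}
There is $c>0$ such that, for every sufficiently large $n$, some graph $G_n$ on $[n]$ has the following property. If a convex set $P\subseteq\R^n$ contains the incidence vectors of all stable sets and satisfies $u(U)\le3\alpha(U)$ for all $U\subseteq[n]$, then $\sxc(P)\ge\exp(cn)$.
\end{theorem}

The second construction leads to the matrix
\[
A_n(U,W)=2+400\,(|U\cap W|-1)(|U\cap W|-2),\qquad U,W\subseteq[n].
\]
The positive semidefinite rank of its unshifted version was raised as a problem by T.~Lee~\cite[Problem 3]{Dagstuhl}. A bound that suffices for us follows by combining the next two results.

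\begin{theorem}[{\cite[Theorem 1.1]{LPWY}}]\label{thm:lpwy}
There is $c_0>0$ such that, for all sufficiently large $m$, no sum of squares of polynomials of degree at most $c_0\sqrt m$ is within $1/100$ of $(|z|-1)(|z|-2)$ at every $z\in\{0,1\}^m$. Here $|z|=\sum_iz_i$.
\end{theorem}

Let $\E$ denote the average over $\{0,1\}^m$. A \emph{degree-$d$ pseudodensity} is a function $\psi:\{0,1\}^m\to\R$ with $\E\psi=1$ and $\E[\psi q^2]\ge0$ for all polynomials $q$ of degree at most $d/2$. The value $T_\rho f(z)$ is the expectation of $f$ after each bit of $z$ is flipped independently with probability $(1-\rho)/2$.

\begin{theorem}[{\cite[Theorem 1.10]{KL}}]\label{thm:kl}
Let $f:\{0,1\}^m\to[0,1]$, $1\le d\le m$, $0<\epsilon\le1$ and $0<\rho<1$. Suppose that a degree-$d$ pseudodensity $\psi$ satisfies $\E[\psi\,T_\rho f]<-\epsilon$. For $n\ge2m$, consider the matrix with entries $f(z_U)$, where $U$ ranges over the $m$-subsets of $[n]$ and $z$ over $\{0,1\}^n$. For every integer $2\le t\le\lceil d/4\rceil$, its positive semidefinite rank is at least
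\[
\left(\frac{nd\log(1/\rho)}{c_1\,mt\log^2t}\right)^{t/2}\frac{\epsilon}{2\|\psi\|_\infty\sqrt{\E f}},
\]
where $c_1$ is an absolute constant.
\end{theorem}

\begin{lemma}\label{lem:rank}
We have $\rk_+A_n\ge2^{\Omega(n)}$ and $\rk_{\mathrm{psd}}A_n\ge2^{\Omega(n^{1/14})}$.
\end{lemma}

\begin{proof}
By \cite[Section 3]{BFPS}, for every fixed $b\ge0$, a nonnegative matrix indexed by the subsets of $[n]$ has nonnegative rank $2^{\Omega(n)}$ if its entries are $1+b$ when $U\cap W=\emptyset$ and $b$ when $|U\cap W|=1$. This applies to $A_n/800$ with $b=1/400$.

For the second bound, let $n$ be large, $m=\lfloor n^{1/7}\rfloor$ and $d=4\lfloor c_0\sqrt m/2\rfloor$. On $\{0,1\}^m$, put $\xi=|z|-3/2$ and $f_1=\xi^2-1/4=(|z|-1)(|z|-2)$. The sums of squares of polynomials of degree at most $d/2$ form a closed cone of functions on $\{0,1\}^m$. By Theorem~\ref{thm:lpwy}, this cone does not contain $f_1+1/100$. So there is a function $\psi$ with $\E[\psi q^2]\ge0$ for $\deg q\le d/2$ and $\E[\psi(f_1+1/100)]<0$. Discarding its Fourier coefficients of degree above $d$ preserves both properties.

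A character $\chi$ of degree at most $d$ is a product $\chi'\chi''$ of characters of degree at most $d/2$, and $(\chi'\pm\chi'')^2=2\pm2\chi$. Hence $|\E[\psi\chi]|\le\E\psi$. Since $\psi\ne0$, we may normalize $\E\psi=1$. Then
\[
\|\psi\|_\infty\le\sum_{i\le d}\binom mi\le(3m/d)^d\le\bigl(O(m^4)\bigr)^{d/8}.
\]

We have $0\le\E[\psi\xi^2]<1/4-1/100$, and so $|\E[\psi\xi]|\le1/2$ by the Cauchy--Schwarz inequality. Let $\zeta=1/(1000m)$ and $\rho=1-2\zeta$. After the noise is applied, $\xi$ has mean $\rho\xi+\zeta(m-3)$ and variance $m\zeta(1-\zeta)$. Thus,
\[
T_\rho f_1=\bigl(\rho\xi+\zeta(m-3)\bigr)^2+m\zeta(1-\zeta)-\tfrac14,
\]
and
\[
\E[\psi\,T_\rho f_1]<-\tfrac1{100}+2\zeta m+(\zeta m)^2<-\tfrac7{1000}.
\]
The function $f=(f_1+1/200)/m^2$ takes values in $[0,1]$ and satisfies $\E[\psi\,T_\rho f]<-1/(500m^2)$. The matrix of Theorem~\ref{thm:kl} is a submatrix of $A_n/(400m^2)$. Taking $t=d/4$ and using $n\ge m^7$ and $\log(1/\rho)\ge1/(500m)$, we obtain
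\[
\rk_{\mathrm{psd}}A_n\ge\frac{\bigl(\Omega(m^5/\log^2m)\bigr)^{d/8}}{1000m^2\,\|\psi\|_\infty}
\ge\frac{\bigl(\Omega(m/\log^2m)\bigr)^{d/8}}{1000m^2}\ge2^{\Omega(\sqrt m)}.\qedhere
\]
\end{proof}

\subsection{Results}

We first answer Question~\ref{q:size} for the box rule. The upper bound in the next theorem adapts the argument of Santana and Dey~\cite{SantanaDey} for quadratic equations. We include it to make the size explicit.

\begin{theorem}\label{thm:box}
Let $C=[0,1]^N$.
\begin{enumerate}
\item There is a constant $c$ with the following property. For all sufficiently large $n$ and $N=6n+3$, there is a quadratic $g$ with integer coefficients of absolute value at most $N^c$ such that every $R$ that matches the box rule with tolerance $N^{-c}$ has $\sxc(R)\ge2^{\Omega(N)}$.
\item For every quadratic $g$, the set $\conv S$ matches the box rule with every tolerance, and $\sxc(\conv S)=O(N3^N)$.
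\end{enumerate}
\end{theorem}

\begin{proof}
1. Take the graph $G_n$ of Theorem~\ref{thm:pp}, and let
\[
C_0=[0,1]^n,\qquad g_0=\sum_{ij\in E(G_n)}u_iu_j,\qquad\ell_U=\alpha(U)+1-u(U).
\]
The function $\sigma_0=\alpha(U)-u(U)+g_0$ is nonnegative at $0/1$ points, because a vertex set becomes stable after one endpoint of each induced edge is deleted. Being multilinear, $\sigma_0$ is nonnegative on $C_0$. So $g_0=1+\sigma_0-\ell_U$ is a certificate for $\ell_U$ with $\gamma=1$, $\mu_0=1$ and $\nu_0=0$.

Let the functions $\lambda_j$ be $-u_1,\dots,-u_n$ and $n+1$ copies of the constant $1$. Then $M=2n+1$, $B=1$, and each $\ell_U$ equals $\ell_a$ for some $a$. Let $(C_1,g_1)$ be the lifted instance with $K=5n+3$, in the variables $z=(u,s,y)$. Fix $U$ and a corresponding $a$, and put $w=z-(0,0,a)$. By Proposition~\ref{prop:lift},
\[
g_1=\|w\|^2+\sigma_1-L_1(1+Ks),
\]
where $L_1$ is the tangent at $(0,0,a)$ and $\sigma_1\ge0$ on $C_1$. The function $\sigma_1=(g_1+L_1)+KsL_1-\|w\|^2$ is a quadratic form in $w$ with polynomially bounded coefficients. Let $b=n^{O(1)}$ be a positive integer that bounds its spectral norm for all $U$.

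We now replace $C_1$ by a cube. Add variables $u'\in[0,1]^n$ and $y'\in[0,1]^M$, and let $x=(z,u',y')$ range over $[0,1]^N$. Let $r$ be the vector with entries $u_i+u_i'-s$ and $y_j+y_j'+s-1$, and define
\[
g=6N\bigl(g_1+(3b^2+1)\|r\|^2\bigr).
\]
At $v=(0,0,a,0,\mathbf1-a)$ we have $r=0$. So $g(v)=0$, and the tangent is $L=6NL_1$.

Let $x\in[0,1]^N$. Replacing $u_i$ by $\min\{u_i,s\}$ and $y_j$ by $\min\{y_j,1-s\}$ moves $z$ to a point of $C_1$ at distance at most $\|r\|$. Since $\sigma_1$ is nonnegative at that point,
\[
\sigma_1(z)\ge-b\|r\|(2\|w\|+\|r\|)\ge-\tfrac12\|w\|^2-3b^2\|r\|^2.
\]
Each new coordinate of $x-v$ is a signed sum of one entry of $r$ and two distinct entries of $w$. Hence $\|x-v\|^2\le3N(\|w\|^2+\|r\|^2)$. Together, these estimates give
\[
g+L(1+Ks)\ge6N\bigl(\tfrac12\|w\|^2+\|r\|^2\bigr)\ge\|x-v\|^2\quad\text{on }[0,1]^N.
\]
Thus $v$ is isolating, with $\mu=Ks$, $\nu=0$ and a weight $\Gamma=N^{O(1)}$ independent of $U$. Choose $c$ so that $N^c$ bounds both $128\,\Gamma^5$ and the coefficients of $g$.

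Let $R$ match the box rule with tolerance $N^{-c}$. Put $\iota(u)=(u,1,0,\mathbf1-u,0)$ and $P=\{u\in[0,1]^n:\iota(u)\in R\}$. Since $g(\iota(u))=6NKg_0(u)$, the set $P$ contains the incidence vectors of all stable sets. Since $L(\iota(u))=6N\ell_U(u)$, Corollary~\ref{cor:global} with $\theta=1$ shows that $P$ satisfies $u(U)\le\alpha(U)+2\le3\alpha(U)$ for every $U\ne\emptyset$. Theorem~\ref{thm:pp} now gives $\sxc(R)+2n\ge\sxc(P)\ge2^{\Omega(n)}$.

2. The cuts of the rule are valid, so $\conv S$ matches it. Let $x$ be an extreme point of $\conv S$, and let $G$ be the face of the cube that has $x$ in its relative interior. We claim that, on the affine hull of $G$, we can write $g=\|\Phi\|^2-\phi^2$ with an affine map $\Phi$ and an affine function $\phi$.

This is clear if $G$ is a vertex. Otherwise, extremality forces $g(x)=0$. It also forces $w^\T Qw>0$ for every direction $w\ne0$ of $G$ with $\nabla g(x)^\T w=0$, since otherwise $S$ would contain a segment with midpoint $x$. The quadratic form $(t,w)\mapsto t\,\nabla g(x)^\T w+w^\T Qw$ is therefore positive semidefinite on a subspace of codimension at most one. So it has at most one negative eigenvalue. Diagonalizing it and setting $t=1$ proves the claim.

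For such a face, $S\cap G$ is the union of the two compact convex sets $G\cap\{\|\Phi\|\le\pm\phi\}$. Each is described by a linear matrix inequality of order $O(N)$. Hence $\conv S$ is the convex hull of at most $2\cdot3^N$ such sets, and the standard disjunctive formulation has size $O(N3^N)$.
\end{proof}

The exact box requires nonconvex optimization, and one could suspect that this is the source of the gap. The next theorem shows that a superpolynomial gap remains when the rule is a linear program.

\begin{theorem}\label{thm:rlt}
There is a constant $c$ with the following property. For all sufficiently large $n$ and $N=n^2+n+2$, there are a polytope $C\subseteq[0,1]^N$, given by $O(N)$ inequalities with coefficients in $\{0,\pm1\}$, and a quadratic $g$ with integer coefficients of absolute value at most $N^c$, such that every $R$ that matches the RLT rule with tolerance $N^{-c}$ has
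\[
\xc(R)\ge2^{\Omega(\sqrt N)}\qquad\text{and}\qquad\sxc(R)\ge2^{\Omega(N^{1/28})}.
\]
The same holds for the box rule and for the relaxed box rule of Remark~\ref{rem:relaxed}.
\end{theorem}

\begin{proof}
Let $k=n(n+1)/2$, and use the variables $u_i$ for $i\in[n]$ and $u_{ij}=u_{ji}$ for $i\ne j$. Let $C_0\subseteq[0,1]^k$ be given by
\[
u_{ij}\ge0,\qquad u_{ij}\le u_i,\qquad u_{ij}\le u_j,\qquad u_{ij}\ge u_i+u_j-1,
\]
and let $g_0=\sum_iu_i(1-u_i)$. For $U\subseteq[n]$, put
\[
\varphi_U=1-u(U)+\sum_{\{i,j\}\subseteq U}u_{ij},\qquad\ell_U=1+800\,\varphi_U,
\]
where the sum is over two-element sets. The inequalities $\varphi_U\ge0$ belong to Padberg's clique inequalities~\cite{Padberg}.

We first find an RLT certificate for $\ell_U$. For $l\in U$,
\[
\varphi_U+(|U|-2)(1-u_l)=\sum_{\{i,j\}\subseteq U\setminus\{l\}}u_{ij}+\sum_{j\in U\setminus\{l\}}(1-u_l-u_j+u_{lj}).
\]
Hence $\varphi_U+n(1-u_l)\ge0$ on $C_0$. Multiply by $u_l$, sum over $l\in U$, and add $nu_l(1-u_l)$ for each $l\notin U$. This shows that $ng_0+u(U)\varphi_U\in\RLT(C_0)$. In addition, $u(U)-1+\varphi_U\ge0$ on $C_0$. Adding $800$ times the first function to the second gives
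\[
800n\,g_0+\ell_U\bigl(u(U)+\tfrac1{800}\bigr)-\tfrac{801}{800}\in\RLT(C_0).
\]
So $\ell_U$ has an RLT certificate with $\gamma=1/(800n)$, $\mu_0=\gamma\,(u(U)+1/800)$ and $\nu_0=0$.

Let the functions $\lambda_j$ be the constant $801$, all $-800u_i$, and all $800u_{ij}$. Then $M=k+1$, $B=801$, and each $\ell_U$ equals $\ell_a$ for some $a$. Let $(C,g)$ be the lifted instance with $K=800n(k+1+M+MB)$. It has $2k+2=N$ variables and $O(N)$ inequalities with coefficients in $\{0,\pm1\}$. The coefficients of $g$ are integers of absolute value $O(n^3)$. By Proposition~\ref{prop:lift}, each $\ell_U$ is the restriction to $F$ of the tangent at an RLT-isolating point of weight $O(n^4)$.

Choose $c$ large enough, and let $R$ match one of the three rules with tolerance $N^{-c}$. By Corollary~\ref{cor:global} with $\theta=1$ and Remark~\ref{rem:relaxed}, all functions $\ell_U+1$ are nonnegative on $P=R\cap F$. For $W\subseteq[n]$, let $p_W$ be the point in which $(u_i)$ is the incidence vector of $W$ and $u_{ij}=u_iu_j$. It lies in $S\cap F\subseteq P$, and
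\[
\ell_U(p_W)+1=2+800\left(1-|U\cap W|+\binom{|U\cap W|}2\right)=A_n(U,W).
\]
Intersecting $R$ with $F$ increases $\xc$ and $\sxc$ by at most $O(N)$. The theorem follows from \eqref{eq:factorization} and Lemma~\ref{lem:rank}.
\end{proof}

\begin{remark}
The linear bound in Theorem~\ref{thm:rlt} does not use the preprints~\cite{KL,PP}. A superpolynomial semidefinite bound does not need them either. By Theorem~\ref{thm:lpwy}, the sum-of-squares degree of $f_1+1/200$ is unbounded in $m$, so \cite[Theorem 1.8]{LRS} gives $\rk_{\mathrm{psd}}A_n\ge n^{\omega(1)}$.
\end{remark}

\section{The limit of the RLT rule}\label{sec:limit}

We turn to Question~\ref{q:limit}. Call an affine function $\ell$ an \emph{RLT verification cut} for $(C,g)$ if it has an RLT certificate with respect to $(C,g)$ in the sense of Definition~\ref{def:certificate}. Such a certificate is a Farkas proof that the first-level RLT relaxation of $\{x\in C:\ell(x)\le0,\ g(x)\le0\}$ is empty. This is the scheme of~\cite{DP}, applied to a continuous constraint.

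Let $\Ver(C,g)$ be the set of points of $C$ that satisfy all RLT verification cuts. Let $\Vis(C,g)$ be the set of points of $C$ that satisfy all visible RLT cuts, taken at all $\xb\in C\setminus S$.

\begin{theorem}\label{thm:ceiling}
Let $\ell$ be a visible RLT cut at $\xb$. Then $\{x\in C:\ell(x)\le0\}\subseteq H(\xb)$, and $\ell+\gamma$ is an RLT verification cut for every $\gamma>0$. In particular,
\[
\Ver(C,g)\subseteq\Vis(C,g).
\]
\end{theorem}

\begin{proof}
Consider the linear map that sends a quadratic $q$ to the affine function $2q(\xb)+\nabla q(\xb)^\T(x-\xb)$. It sends $g$ to $h$ and $\ell$ to $\ell+\ell(\xb)$. It sends a product $cc'$ of affine functions to $c(\xb)c'+c'(\xb)c$. Since $\xb\in H(\xb)$, the image of every element of $\RLT(H(\xb))$ is nonnegative on $H(\xb)$. Applying this to $g+\ell$ gives
\begin{equation}\label{eq:polar}
h+\ell+\ell(\xb)\ge0\quad\text{on }H(\xb).
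\end{equation}
Suppose that $x\in C$ has $\ell(x)\le0$ and $h(x)<0$. As $h(\xb)>0$, the segment between $\xb$ and $x$ contains a point with $h=0$ and $\ell\le0$. This point lies in $H(\xb)$ and violates \eqref{eq:polar}, because $\ell(\xb)<0$. This proves the first claim.

Put $\ell'=\ell+\gamma$. An affine function that is nonnegative on $H(\xb)$ is now nonnegative on the nonempty polytope $\{x\in C:\ell(x)\le0\}$. By Farkas' lemma, it has the form $c-t\ell=(c+t\gamma)-t\ell'$ with $t\ge0$ and $c\ge0$ on $C$. Expanding the products in $g+\ell\in\RLT(H(\xb))$ yields
\[
g+\ell=\sigma-\ell'\mu+\nu\ell'^2
\]
with $\sigma\in\RLT(C)$, $\mu$ affine and nonnegative on $C$, and $\nu\ge0$. Hence $g=\gamma+\sigma-\ell'(1+\mu)+\nu\ell'^2$ is an RLT certificate for $\ell'$. Letting $\gamma$ tend to zero proves the inclusion.
\end{proof}

Thus, for RLT, the halfspace $h\ge0$ is never more useful than the negation of the cut that is being proved. The lifting shows that it can be just as useful.

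Let $\Ver_b(C_0,g_0)$ be defined like $\Ver(C_0,g_0)$, but using only cuts with integer coefficients of absolute value less than $2^b$. These sets decrease to $\Ver(C_0,g_0)$ as $b\to\infty$. Indeed, verification cuts are preserved by positive scaling and by small perturbations, since $\gamma/2+q\in\RLT([0,1]^k)$ for every quadratic $q$ with sufficiently small coefficients.

\begin{theorem}\label{thm:converse}
Let $C_0\subseteq[0,1]^k$ be a nonempty polytope, $g_0$ a quadratic, and $b\ge1$ an integer. There is a lifted instance $(C,g)$ with $O(kb)$ additional variables and inequalities such that
\[
\Ver(C_0,g_0)\subseteq\Vis(C,g)\cap F\subseteq\Ver_b(C_0,g_0).
\]
\end{theorem}

\begin{proof}
Let the functions $\lambda_j$ be $\pm2^t$ and $\pm2^tu_i$ for $0\le t<b$ and $i\in[k]$. Each of the finitely many cuts defining $\Ver_b(C_0,g_0)$ equals some $\ell_a$. Choose $K$ so large that Proposition~\ref{prop:lift} applies to all of them. The set $\Vis(C,g)$ is convex, contains $S$, and matches the RLT rule with every tolerance. Corollary~\ref{cor:global}, with $\theta\to0$, gives the second inclusion.

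Restricting an RLT certificate for $(C,g)$ to $F$ and dividing by $K$ gives an RLT certificate for $(C_0,g_0)$. Therefore $\Ver(C_0,g_0)\subseteq\Ver(C,g)\cap F$, and the first inclusion follows from Theorem~\ref{thm:ceiling}.
\end{proof}

\section{Conclusions and outlook}

In the worst case, letting the relaxation depend on the point to be separated gives cuts that no fixed linear or semidefinite relaxation of polynomial size implies. For the box rule on the cube, the required size is exponential in the dimension, as it is for the convex hull itself. For the RLT rule, verification is the limit, and this limit is reached up to a lifting and the bit length of the cuts.

Our instances are built for the purpose, and the results do not predict how fast a cutting plane loop converges on typical problems. Several questions remain. We do not know the best exponents in Theorem~\ref{thm:rlt}, or whether it holds when $C$ is a box. The proof of Theorem~\ref{thm:ceiling} does not cover squares of affine functions that change sign on $H(\xb)$. Does the same limit hold when the semidefinite constraint $X\succeq xx^\T$ is added to both the rule and the verification?

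\end{document}
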